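\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newenvironment{proof}{\noindent{\sl Proof.\ \ }}{\hfill$\Box$\medskip}
\newcommand{\merge}{K_1 *_{RMEL}^{A,B} K_2}
\newcommand{\Dlog}{\Delta^p_3[\log n]}

\title{The Complexity of Merging by Renaming:\\
A Proof by Counting Literals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Two propositional knowledge bases that disagree on the names of their
variables can be merged by changing as few names as the integrity
constraints require. Liberatore's theorem on this operator states that
inference from the result is $\Pi^p_2$-hard and is in $\Dlog$. We give a
shorter proof, based on a new reduction. Its constraints use up all the
literals of the knowledge bases, so that unintended renamings are excluded
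by counting and no analysis of cases is needed. A variant of the reduction
shows that the problem is $\Dlog$-complete.
\end{abstract}

\section{Introduction}

A conflict between two sources of information may be only a matter of
vocabulary: the sources use one name for two facts, or two names for one
fact. Liberatore~\cite{libe-02} proposed to repair such mistakes by
renaming variables before conjoining the knowledge bases. His Renaming
Merging with Equal Likeliness operator (RMEL) keeps the repairs that
satisfy some given constraints with the fewest changes of name. The theorem
of his paper is that inference from the result is $\Pi^p_2$-hard and
belongs to $\Dlog$. We are not aware of any later proof.

The membership part of the theorem is a binary search, and we follow the
original argument. The work is in the hardness part, where a formula
$\forall X \exists Y . F$ is encoded so that each repair chooses the values
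of $X$. The obstacle is that a variable may be renamed to any other, and a
repair can thus set some variables of $Y$ as well. The original reduction
allows such repairs and neutralizes them with many copies of $F$. Its proof
first determines the minimal number of changes, and then distinguishes
renamings to new variables, to variables of $X$, and to variables of $Y$.

In the reduction given here, no such repair satisfies the constraints. The
reason can be seen in a small case.

\begin{example}
A colleague says that ``the lab is open'', another that ``the lab is not
open''. There are two labs in the building, and the merged knowledge is
required to imply that exactly one of them is open. We must then take one
sentence to be about the first lab and the other about the second. Both
ways of doing this are allowed, and both reinterpret two sentences. Either
way, no sentence is left that could be taken to be about the library.
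\end{example}

We repeat this situation for each variable of $X$, with $Y$ in the role of
the library. A single copy of $F$ is then enough, and the kinds of renaming
need not be told apart. Minimality needs no separate argument either,
because all repairs have the same size. The same counting argument also
closes the gap between the two bounds: in a separate section, we show that
the problem is $\Dlog$-complete.

Several ingredients come from earlier work. From Liberatore's reduction we
keep the two knowledge bases made of opposite literals, and the query
variable disjoined with $\neg F$. Pairing each variable with a
complementary one is a standard device, used for example by Eiter and
Gottlob for belief revision~\cite{eite-gott-92}. Using a bound on the
length of an implicant to make it encode a truth assignment is in the
spirit of the reductions by Umans for shortest implicants~\cite{uman-01}.
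The completeness proof employs two known techniques, listing all the
queries a machine may ask~\cite{buss-hay-91} and maximizing the number of
positive answers~\cite{kren-88}. Its closest analogue is the
$\Dlog$-completeness of relevance in cardinality-minimal
abduction~\cite{eite-gott-95}.

All formulae are propositional, and all reductions are polynomial-time
many-one. The class $\Dlog$ contains the problems solvable in polynomial
time with logarithmically many queries to a $\Sigma^p_2$ oracle. The only
result we use without proof is that validity is $\Pi^p_2$-complete for
formulae $\forall X \exists Y . F$ and, dually, $\Sigma^p_2$-complete for
formulae $\exists X \forall Y . F$~\cite{stoc-76,wrat-76}.

\section{The Renaming Merging Operator}

We recall the operator of~\cite{libe-02}. It takes two knowledge bases
$K_1$ and $K_2$, a formula $A$ that the result has to imply (the upper
bound), and a formula $B$ with which the result has to be consistent (the
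lower bound). Let $V$ be the set of variables of these four formulae. For
each $v \in V$, let $v'$ be a new variable.

\begin{definition}
A {\em renaming} of $K_i$ is a function $\sigma$ that maps each variable
$v$ of $K_i$ to an element of $V \cup \{v'\}$. Its {\em size} is the number
of variables $v$ with $\sigma(v) \neq v$. The formula $K_i\sigma$ is
obtained by replacing every $v$ with $\sigma(v)$ simultaneously.
\end{definition}

Renamings are called permitted inverse transformations in~\cite{libe-02}.
As in the proof given there, size counts the changes of name, and the new
name may be a variable that only occurs in the bounds. Nothing is lost by
defining $\sigma$ on the variables of $K_i$ alone, since changing any other
variable would increase the size without affecting $K_i\sigma$.

\begin{definition}
Let $\sigma$ and $\tau$ be renamings of $K_1$ and $K_2$, respectively. The
pair $\langle \sigma,\tau \rangle$ has {\em outcome}
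$K_1\sigma \wedge K_2\tau$, and its size is the sum of the sizes of
$\sigma$ and $\tau$. The pair is {\em admissible} if its outcome implies
$A$ and is consistent with $B$. The result of merging, $\merge$, is the
disjunction of the outcomes of the admissible pairs of minimal size.
\end{definition}

If no pair is admissible, the disjunction is empty and the result is
$\bot$.

\section{Complexity Results}

An instance of the inference problem consists of $K_1$, $K_2$, $A$, $B$,
and a query formula $Q$.

\begin{theorem}[Liberatore]
\label{main}
Deciding whether $\merge \models Q$ is in $\Dlog$ and is $\Pi^p_2$-hard.
\end{theorem}

\begin{proof}
Membership: given a number $k$ and a formula $R$, consider the question
``is there an admissible pair of size at most $k$ whose outcome does not
imply $R$?'' This is in $\Sigma^p_2$, as it is solved by guessing the pair
and making three satisfiability tests. For $R=\bot$, it just asks for an
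admissible pair of size at most $k$. Since sizes are at most $2|V|$, a
binary search with logarithmically many such questions either finds the
minimal size $k$ of an admissible pair or shows that there is no such pair.
In the first case, $Q$ is implied exactly when the answer for this $k$ and
$R=Q$ is no. In the second case, $Q$ is implied trivially.

\medskip

Hardness: given $\forall X \exists Y . F$ with $X=\{x_1,\ldots,x_n\}$, we
take new variables $x_0$, $z_0,\ldots,z_n$, $u_0,\ldots,u_n$ and define:
\begin{eqnarray*}
K_1 &=& u_0 \wedge \cdots \wedge u_n \\
K_2 &=& \neg u_0 \wedge \cdots \wedge \neg u_n \\
A &=& (x_0 \not\equiv z_0) \wedge \cdots \wedge (x_n \not\equiv z_n)
      \wedge (x_0 \vee \neg F) \\
B &=& \top \\
Q &=& x_0
\end{eqnarray*}
For an assignment $I$ to $x_0,\ldots,x_n$, let $T_I$ be the conjunction of
$x_i \wedge \neg z_i$ for the $x_i$'s that are true in $I$, and of
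$z_i \wedge \neg x_i$ for those that are false.

{\em The outcome of an admissible pair is some $T_I$.} This outcome is a
consistent conjunction of $2n+2$ literals that implies $A$. It mentions
each of the $2n+2$ variables $x_i$ and $z_i$: otherwise, flipping the
missing variable in one of its models would give a model of it that
violates $x_i \not\equiv z_i$. It therefore consists of one literal for
each of these variables and nothing else, and $A$ forces $x_i$ and $z_i$ to
have opposite signs.

{\em Every $T_I$ is an outcome.} In $K_1$, rename $u_i$ to whichever of
$x_i$ and $z_i$ is positive in $T_I$; in $K_2$, rename it to the other one.

No $T_I$ mentions any $u_i$, so all admissible pairs have the same size
$2n+2$. The result of merging is thus the disjunction of the $T_I$'s that
imply $A$. It fails to imply $x_0$ if and only if some $T_I$ with $x_0$
false implies $A$, that is, implies $\neg F$. Since $T_I$ fixes $X$ and
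does not mention $Y$, this happens if and only if
$\exists X \forall Y . \neg F$ is valid. Hence, $\merge \models Q$ if and
only if $\forall X \exists Y . F$ is valid.
\end{proof}

The instances produced are as restricted as those of~\cite{libe-02}: each
knowledge base is a consistent conjunction of literals, $B=\top$, and $Q$
is a variable. Moreover, $A \wedge B$ and the result of merging are always
consistent, because every $T_I$ with $x_0$ true implies $A$.

For comparison, the original reduction merges
$a \wedge x_1 \wedge \cdots \wedge x_n$ with
$\neg a \wedge \neg x_1 \wedge \cdots \wedge \neg x_n$. Its query is $a$,
and its upper bound is
$a \vee (\neg F[Y/Y_1] \wedge \cdots \wedge \neg F[Y/Y_{n+1}])$. A minimal
pair changes $n+1$ literals, which are free to land on the copies of $Y$,
and the argument needs one copy to remain untouched. This actually takes
$n+2$ copies. For the valid formula
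$\forall x_1 \exists y . (x_1 \equiv y)$, renaming $a$ and $x_1$ in the
first knowledge base to the two copies of $y$ gives
$y_1 \wedge y_2 \wedge \neg a \wedge \neg x_1$, which satisfies both bounds
at minimal size and does not imply $a$. Adding one copy corrects this slip.
In the proof above the issue does not arise, as there is no spare literal.

\section{Exact Complexity}

The proof of Theorem~\ref{main} is complete, and this section is an
addition to it. So far, the two values of a variable had the same cost. If
the knowledge bases already contain the literals $s$ and $\neg t$, and $A$
requires $s \not\equiv t$, then making $s$ true is free while making it
false costs two changes. This is enough to match the membership result.

\begin{theorem}
Deciding whether $\merge \models Q$ is $\Dlog$-complete.
\end{theorem}

\begin{proof}
Only hardness remains to be shown. Consider a polynomial-time machine that
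asks logarithmically many queries about the validity of $\exists\forall$
formulae. By adding counters, we can assume that it respects both limits
whatever answers it receives. Given an input, we simulate the machine on
all of the polynomially many sequences of answers. Let
$\Phi_j = \exists X_j \forall Y_j . F_j$, for $j=1,\ldots,m$, be the
queries that occur, written on disjoint sets of variables, and let
$X_1 \cup \cdots \cup X_m = \{x_1,\ldots,x_n\}$.

We take new variables $z_i$, $u_i$, $s_j$, and $t_j$. A run is described by
the conjunction of $s_j$ for its queries answered yes and $\neg s_j$ for
those answered no. Let $Q$ be the disjunction of the descriptions of the
accepting runs. Call {\em correct} the assignment that makes $s_j$ true
exactly when $\Phi_j$ is valid. The machine accepts the input if and only
if the correct assignment satisfies $Q$. The rest of the instance is:
\begin{eqnarray*}
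K_1 &=& \bigwedge_i u_i \wedge \bigwedge_j s_j \\
K_2 &=& \bigwedge_i \neg u_i \wedge \bigwedge_j \neg t_j \\
A &=& \bigwedge_i (x_i \not\equiv z_i) \wedge
      \bigwedge_j (s_j \not\equiv t_j) \wedge
      \bigwedge_j (s_j \rightarrow F_j) \\
B &=& \top
\end{eqnarray*}
For an assignment $I$ to the $x_i$'s and $s_j$'s, define $T_I$ as before,
with $t_j$ as the partner of $s_j$. The outcome of an admissible pair has
$2n+2m$ literals and, by the same flipping argument, mentions all $2n+2m$
variables $x_i,z_i,s_j,t_j$. It is therefore some $T_I$.

If $I$ makes $f$ of the $s_j$'s false, the least size of a pair with
outcome $T_I$ is $2n+2f$. Indeed, each $u_i$ must be changed in both
knowledge bases, and each false $s_j$ requires changing $s_j$ in $K_1$ and
$t_j$ in $K_2$. These changes suffice: treat the $u_i$'s as before and, for
each false $s_j$, rename $s_j$ to $t_j$ in $K_1$ and $t_j$ to $s_j$ in
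$K_2$. Among the $T_I$'s that imply $A$, merging thus selects those with
the most $s_j$'s true.

Now, $T_I$ implies $A$ if and only if, whenever $s_j$ is true in $I$, the
values of $X_j$ in $I$ satisfy $\forall Y_j . F_j$. So $s_j$ can be true
only if $\Phi_j$ is valid. Since the $X_j$'s are disjoint, all these
$s_j$'s can be true together. The result of merging is therefore
consistent, and each of its disjuncts gives the $s_j$'s the correct
assignment. It implies $Q$ if and only if the machine accepts.
\end{proof}

\section{Conclusions}

Renaming can change what a literal is about, but cannot increase the number
of literals. An upper bound that needs all of them leaves no room for
unintended repairs, and this fact is what shortens the proof of
$\Pi^p_2$-hardness. The two reductions also separate the sources of
complexity. Choosing a renaming that makes $A$ implied is enough for
hardness at the second level of the polynomial hierarchy, even when all
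admissible pairs have the same size. Minimizing the size brings the problem
to $\Dlog$-completeness. We have not analyzed the other renaming operator
of~\cite{libe-02}, whose ranking also depends on the similarity of the
renamed knowledge bases.

\end{document}
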